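# On the Existence of Optimal Slicing Policies and the Mean Angle Between Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal sliced mutual information maximizes the information in one-dimensional projections over slicing policies whose directions have mean acute angle at least $\omega$. For random vectors with densities and finite mutual information, we show that an optimal policy exists exactly when each prescribed angle is at most $\omega_d^*$, the largest mean angle between two i.i.d. random lines in $\mathbb R^d$. Fejes Tóth's conjecture predicts $\omega_d^*=\frac\pi2-\frac{\pi}{2d}$. Our main result is that $\omega_d^*<\frac\pi2-\frac{1.45}{d}$ in every dimension. For all $d\ge3$ this improves the bound $\frac\pi2-\frac{1.38}{d}$ of Bilyk and Matzke, and it removes more than a third of the gap to the conjecture. We also show that, as $d\to\infty$, the classical linear programming method cannot give a constant above $1.381$. We do not prove the conjecture itself.

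## 1 Introduction

Sliced mutual information (Goldfeld and Greenewald, 2021) averages the mutual information between projections of $X$ and $Y$ over uniformly random directions. Fayad and Ibrahim (2023) optimize the law of the directions instead, subject to a diversity constraint. Without the constraint one obtains max-sliced mutual information (Tsur et al., 2023).

Their framework rests on their Theorem 1, which asserts that an optimal slicing policy exists. Its proof leaves two questions.

The first concerns the data. The proof goes through differential entropies, and needs bounded densities and control of their tails. Goldfeld et al. (2022) obtain the required continuity by another route, assuming finite covariance and finite Fisher information.

The second concerns the constraint. The proof presupposes that some policy satisfies it. Deciding when this is so is the continuous form of a problem of Fejes Tóth (1959): how large can the mean angle between two i.i.d. random lines in $\mathbb R^d$ be? The conjectured maximum is $\frac\pi2-\frac\pi{2d}$, the value for a uniformly random coordinate axis.

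The planar case is known. For $d=3$, Fejes Tóth proved the upper bound $2\pi/5$, which Fodor et al. (2016) lowered to $3\pi/8$. Bilyk and Matzke (2019) proved the bound $\frac\pi2-\frac{1.38}{d}$ for all $d\ge3$. To our knowledge it is the best in the literature. Later work treats large powers of the angle (Lim and McCann, 2020) and configurations of at most seven lines in $\mathbb R^3$ (Ben-Av et al., 2026).

**Contributions.**

1. We give a necessary and sufficient condition for an optimal policy to exist, assuming only that $X$ and $Y$ have densities and finite mutual information (Theorem 1).
2. We raise the Bilyk–Matzke constant from $1.38$ to $1.45$. The conjectured constant is $\pi/2=1.5707\ldots$ (Theorem 2).
3. We show that two-point linear programming cannot achieve this improvement in high dimension (Theorem 3).

## 2 Background

Let $\mathcal P(\mathcal X)$ denote the Borel probability measures on $\mathcal X$, and let $\mathcal I$ denote mutual information. All dimensions are at least $2$. For $\mu\in\mathcal P(\mathbb S^{d-1})$, put

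$$
D(\mu)=\iint\arccos|x^\top y|\,d\mu(x)\,d\mu(y),\qquad
\Sigma_{d,\omega}=\{\mu:D(\mu)\ge\omega\},\qquad
\omega_d^*=\max_\mu D(\mu).
$$

The maximum exists because $D$ is weakly continuous and $\mathcal P(\mathbb S^{d-1})$ is weakly compact.

**Definition 1** (Fayad and Ibrahim, 2023). *Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ be random vectors, and let $\omega_X,\omega_Y\in[0,\pi/2]$. A slicing policy is a measure $\sigma\in\mathcal P(\mathbb S^{d_x-1}\times\mathbb S^{d_y-1})$ whose marginals belong to $\Sigma_{d_x,\omega_X}$ and $\Sigma_{d_y,\omega_Y}$. It is optimal if it attains*

$$
\mathcal{SI}^*(X;Y)=\sup_\sigma\int\mathcal I(\theta^\top X;\varphi^\top Y)\,d\sigma(\theta,\varphi).
$$

We write $\mathcal{SI}(X;Y)$ for the same integral with $\sigma$ uniform.

## 3 Existence of Optimal Slicing Policies

**Theorem 1.** *Suppose that $X$ and $Y$ have Lebesgue densities and that $\mathcal I(X;Y)<\infty$. An optimal slicing policy exists if and only if $\omega_X\le\omega^*_{d_x}$ and $\omega_Y\le\omega^*_{d_y}$. Throughout this range,*

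$$
\mathcal{SI}(X;Y)\le\mathcal{SI}^*(X;Y)\le\mathcal I(X;Y).
$$

Our main result locates the threshold. The lower bound below is the classical example, and the upper bound is new.

**Theorem 2.** *For every $d\ge2$,*

$$
\frac\pi2-\frac{\pi}{2d}\ \le\ \omega_d^*\ \le\ \frac\pi2\Big(1-\frac1{1.083\,d}\Big)\ <\ \frac\pi2-\frac{1.45}{d}.
$$

**Corollary 1.** *The pairwise acute angles between any $N$ lines through the origin of $\mathbb R^d$ sum to less than $\frac{N^2}{2}\big(\frac\pi2-\frac{1.45}{d}\big)$.*

Bilyk and Matzke combine the inequality $\arcsin|t|\ge1.38\,t^2$ with the frame bound $\iint(x^\top y)^2\,d\mu\,d\mu\ge1/d$. Their estimate is nearly tight only if non-orthogonal pairs of lines typically meet at about $23^\circ$.

We keep the frame bound and add the fact that an extremal measure cannot be improved by placing mass on a new line. For a close pair $x,y$ we try the line spanned by $x-y$. Extremality forces a definite amount of mass to be correlated with this line. That mass meets $x$ or $y$ at angles where the quadratic estimate has room to spare.

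Replacing $t^2$ by other positive definite functions, as in the linear programming method (Delsarte et al., 1977; Yudin, 1992), would not suffice. Let $P_j$ be the Gegenbauer polynomials of $\mathbb S^{d-1}$, normalized by $P_j(1)=1$. Let $\Lambda_d$ be the supremum of $g_0$ over all functions $g=\sum_{j\ge0}g_jP_j$ such that

$$
g_j\ge0\ \ (j\ge1),\qquad \sum_jg_j<\infty,\qquad g(t)\le\arcsin|t|\ \text{ on }[-1,1].
$$

The method gives $\omega_d^*\le\frac\pi2-\Lambda_d$.

**Theorem 3.** $\displaystyle\limsup_{d\to\infty}d\,\Lambda_d\le\frac{3\pi/8}{\cos^2(\pi/8)}<1.381.$

All proofs are in Appendix A.

## 4 Conclusion

For data with densities and finite mutual information, the existence of an optimal policy depends only on the thresholds $\omega^*_{d_x}$ and $\omega^*_{d_y}$. Theorem 2 confines $\omega_d^*$ to an interval of length less than $0.121/d$, compared with about $0.191/d$ before. Closing this interval at its lower end is Fejes Tóth's conjecture, which our argument does not settle.

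## A Proofs & Mathematical Details

### A.1 Proof of Theorem 1

*Proof.* The compactness argument is that of Fayad and Ibrahim. We first supply the continuity it needs under the weaker assumptions.

**Lemma 1.** *Under the assumptions of Theorem 1, the map $(\theta,\varphi)\mapsto\mathcal I(\theta^\top X;\varphi^\top Y)$ is continuous.*

*Proof.* Let $P=P_{X,Y}$ and $Q=P_X\otimes P_Y$. Since $KL(P\|Q)<\infty$, we have $P\ll Q$, so both measures have Lebesgue densities.

Let $(\theta_n,\varphi_n)\to(\theta_\infty,\varphi_\infty)$. For $n\le\infty$, let $P_n,Q_n$ be the images of $P,Q$ under $(x,y)\mapsto(\theta_n^\top x,\varphi_n^\top y)$. Choose rotations that tend to the identity and carry $\theta_n$ to $\theta_\infty$ and $\varphi_n$ to $\varphi_\infty$. Rotations act continuously on $L^1$, and taking images contracts total variation. Hence $P_n\to P_\infty$ and $Q_n\to Q_\infty$ in total variation.

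For a finite signed measure $\nu$, write $\|\nu\|_+=\sup_A\nu(A)$. Integrating the identity

$$
s\log s-s+1=\int_0^1(\tau-s)_+\frac{d\tau}\tau+\int_1^\infty(s-\tau)_+\frac{d\tau}\tau
$$

at $s=dP_n/dQ_n$ gives a standard representation (see Sason and Verdú, 2016):

$$
KL(P_n\|Q_n)=\int_0^1\|\tau Q_n-P_n\|_+\frac{d\tau}\tau+\int_1^\infty\|P_n-\tau Q_n\|_+\frac{d\tau}\tau .
$$

The integrands converge for each $\tau$. Taking images cannot increase $\|\cdot\|_+$, so they are dominated by the corresponding integrands for $(P,Q)$. The latter have total integral $\mathcal I(X;Y)<\infty$, and dominated convergence applies. $\square$

The set of policies is nonempty exactly when $\omega_X\le\omega_{d_x}^*$ and $\omega_Y\le\omega^*_{d_y}$, since a product of admissible marginals is a policy. It is weakly closed, hence compact. By Lemma 1 the objective is weakly continuous, so it attains its maximum whenever this set is nonempty.

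The inequality $\mathcal{SI}^*\le\mathcal I$ is data processing. For the other inequality, apply independent Haar rotations to the two coordinates of any policy. Every rotated measure is again a policy, and the mean of their objective values is $\mathcal{SI}$. $\blacksquare$

**Remark 1.** The density assumption cannot simply be dropped. Let $\omega_X=\omega_Y=0$. Let $Z$ be a fair bit, let $G\sim\mathcal N(0,I_2)$ be independent of it, and put $Y=(Z,0)$. According to an independent fair coin, let $X=(0,Z)$ or $X=G+(Z,0)$. For $\varphi_1\neq0$,

$$
\mathcal I(\theta^\top X;\varphi^\top Y)=\tfrac12\mathbf 1_{\theta_2\ne0}\log2+\tfrac12J(|\theta_1|),
$$

where $J(s)=\mathcal I(Z;sZ+G_1)$ is continuous and strictly increasing. For $\varphi_1=0$ the information is zero. No policy attains the supremum $\frac12(\log2+J(1))$.

### A.2 Proof of Theorem 2

*Proof.* The uniform measure on an orthonormal basis gives the lower bound. For the upper bound, put

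$$
f(t)=\frac2\pi\arcsin|t|,\qquad a(x,y)=1-f(x^\top y)=\frac2\pi\arccos|x^\top y|,\qquad C=1.083 .
$$

Fix a maximizer $\mu$ of $D$. It minimizes $\iint f(x^\top y)\,d\mu\,d\mu$, and the minimum is $c=1-\frac2\pi\omega_d^*$. We must show that $c\ge1/(Cd)$.

**Step 1: Two classical facts.** The matrix $M=\int xx^\top d\mu$ has trace one. This gives the frame bound (Bilyk and Matzke, 2019, Lemma 2.1):

$$
\iint(x^\top y)^2\,d\mu\,d\mu=\operatorname{tr}M^2\ge\frac1d. \tag{1}
$$

In particular $c>0$.

Next let $U(n)=\int f(n^\top z)\,d\mu(z)$. The $f$-energy of $(1-\epsilon)\mu+\epsilon\delta_n$ has derivative $2(U(n)-c)$ at $\epsilon=0$, and $\int U\,d\mu=c$. We obtain the usual equilibrium conditions (cf. Björck, 1956):

$$
U\ge c\ \text{ on all of }\mathbb S^{d-1},\qquad U=c\ \ \mu\text{-almost everywhere}. \tag{2}
$$

**Step 2: The direction of a difference.** We will apply (2) at $n=(x-y)/\|x-y\|$, so we need an upper bound on $f(n^\top z)$.

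**Lemma 2.** *Let $x,y,z$ be unit vectors with $x\neq y$ and $x^\top y\ge0$. Put*

$$
a=a(x,y),\qquad n=\frac{x-y}{\|x-y\|},\qquad u=\frac2\pi\arcsin(x^\top z),\qquad v=\frac2\pi\arcsin(y^\top z).
$$

*Then $|u-v|\le a$ and*

$$
f(n^\top z)\le\frac{|u-v|\,(2-|u+v|)}{2a}.
$$

*Proof.* Write $\delta=\pi a/2$, $\alpha=\pi u/2$ and $\beta=\pi v/2$. The spherical triangle inequalities for $x,y,\pm z$ give $|\alpha-\beta|\le\delta$ and $|\alpha+\beta|\le\pi-\delta$. Thus

$$
\chi:=\frac{\pi-|\alpha+\beta|}{2}\in\Big[\frac\delta2,\frac\pi2\Big],\qquad\lambda:=\frac{\sin\chi}{\sin(\delta/2)}\ge1,
$$

and

$$
|n^\top z|=\frac{|\sin\alpha-\sin\beta|}{2\sin(\delta/2)}=\lambda\sin\frac{|\alpha-\beta|}2 .
$$

The function $s\mapsto\arcsin(\lambda\sin s)$ is convex on $[0,\delta/2]$, since in the interior its second derivative is

$$
\frac{\lambda(\lambda^2-1)\sin s}{(1-\lambda^2\sin^2s)^{3/2}}\ge0 .
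$$

Its values at the endpoints are $0$ and $\chi$. Hence $\arcsin|n^\top z|\le\chi|\alpha-\beta|/\delta$, which is the claim. $\square$

**Step 3: Separating the variables.** Set

$$
k=0.31,\qquad h=0.35,\qquad L=\tfrac{14}{15},\qquad q(s)=s(2-s),
$$

and define on $[0,1]$

$$
\psi(w)=\min\{w,\ h,\ (L-w)_+\},\qquad
b(a)=\frac{k\,\psi(q(a))}{2-a},\qquad
\rho(s)=k\min\{2s,\ h,\ |q(s)-L|\}.
$$

The value of $L$ makes $\rho(f(x^\top y))$ vanish at an angle close to $23^\circ$.

**Lemma 3.** *If $a\in(0,1]$, $u,v\in[-1,1]$ and $|u-v|\le a$, then*

$$
\frac{b(a)}a\,|u-v|\,(2-|u+v|)\le\rho(|u|)+\rho(|v|). \tag{3}
$$

*Proof.* The ratio $\psi(w)/w$ is nonincreasing and at most $1$. Therefore $b(a)/a=k\psi(q(a))/q(a)$ is nonincreasing and at most $k$. We may thus assume that $a=|u-v|>0$. Let $s=\max\{|u|,|v|\}$ and $r=\min\{|u|,|v|\}$.

The function $\Psi(w)=\min\{h,\operatorname{dist}(w,L\mathbb Z)\}$ is even and subadditive on $\mathbb R$. On $[0,1]$ it satisfies

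$$
\psi\le\Psi,\qquad k\,\Psi\circ q\le\rho. \tag{4}
$$

*Case 1: $uv\ge0$.* Here $a=s-r$. The number $w=q(s)-q(r)=a(2-s-r)$ lies in $(0,q(a)]$. The left side of (3) is

$$
kw\,\frac{\psi(q(a))}{q(a)}\le k\psi(w)\le k\Psi(q(s))+k\Psi(q(r))\le\rho(s)+\rho(r).
$$

*Case 2: $uv<0$ and $s\le h/2$.* Here $a=s+r$. Since $L-q(h/2)>h$, we have $\rho(s)=2ks$ and $\rho(r)=2kr$. The left side of (3) is at most $2ka=\rho(s)+\rho(r)$.

*Case 3: $uv<0$ and $s>h/2$.* Again $a=s+r$. We may assume that $q(a)<L$, since otherwise $b(a)=0$. Then $a<3/4$. The left side of (3) is

$$
b(a)(2-a+2r)=k\psi(q(a))+2r\,b(a).
$$

The first term is at most $k\min\{h,L-q(s)\}=\rho(s)$. For the second, $r\le a/2$ and $a<3/4$ give $2a\le2-r$. By monotonicity of $b(a)/a$ and by (4),

$$
2r\,b(a)=2ra\,\frac{b(a)}a\le r(2-r)\frac{b(r)}r=k\psi(q(r))\le\rho(r).\qquad\square
$$

**Step 4: A constraint on the angles of an extremal measure.** In the setting of Lemma 2, the two lemmas give

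$$
2\,b(a(x,y))\,f(n^\top z)\le\rho(f(x^\top z))+\rho(f(y^\top z)).
$$

Three-point inequalities are also the basis of the energy bounds of Cohn and Woo (2012), who pair them with positive semidefinite kernels. We pair this one with (2).

Put $W(x)=\int\rho(f(x^\top z))\,d\mu(z)$. Integrating in $z$ and using $U(n)\ge c$ gives

$$
2c\,b(a(x,y))\le W(x)+W(y). \tag{5}
$$

Both sides are unchanged when $y$ is replaced by $-y$, and $b(0)=0$. So (5) holds for all $x,y\in\mathbb S^{d-1}$.

Multiply (5) by $f(x^\top y)=1-a(x,y)$ and integrate against $\mu\otimes\mu$. Since $U=c$ almost everywhere, the right side becomes $2\int WU\,d\mu=2c\int W\,d\mu$. Dividing by $2c$ and writing $a=a(x,y)$, we get

$$
\iint\big[\rho(1-a)-(1-a)\,b(a)\big]\,d\mu\,d\mu\ \ge\ 0. \tag{6}
$$

**Step 5: An inequality in one variable.**

**Lemma 4.** *For all $a\in[0,1]$,*

$$
\cos^2\frac{\pi a}2+\rho(1-a)-(1-a)\,b(a)\le C(1-a).
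$$

*Proof.* Let $B(a)=C(1-a)-\cos^2\frac{\pi a}2$, so that

$$
B'(a)=-C+\frac\pi2\sin\pi a,\qquad B''(a)=\frac{\pi^2}2\cos\pi a .
$$

We must show that the following function is nonnegative:

$$
T(a)=B(a)-k\min\Big\{2(1-a),\,h,\,\big|a^2-\tfrac1{15}\big|\Big\}
+k\,\frac{1-a}{2-a}\min\Big\{a(2-a),\,h,\,\big((1-a)^2-\tfrac1{15}\big)_+\Big\}.
$$

Put $a_0=0$ and

$$
a_1=1-\sqrt{\tfrac{13}{20}}=0.1937\ldots,\qquad a_2=\sqrt{\tfrac1{15}}=0.2581\ldots,
$$

$$
a_3=1-\sqrt{\tfrac5{12}}=0.3545\ldots,\qquad a_4=\sqrt{\tfrac5{12}}=0.6454\ldots
$$

On $[a_{i-1},a_i]$ we have $T=T_i$, where

$$
\begin{aligned}
T_1&=B+k\big(a-\tfrac1{15}\big), & T_1''&=B'',\\
T_2&=B+k\big(a^2-\tfrac1{15}\big)+kh\,\frac{1-a}{2-a}, & T_2''&=B''+2k-\frac{2kh}{(2-a)^3},\\
T_3&=B-k\big(a^2-\tfrac1{15}\big)+kh\,\frac{1-a}{2-a}, & T_3''&=B''-2k-\frac{2kh}{(2-a)^3},\\
T_4&=B+k\Big(1-a-\frac{14}{15(2-a)}\Big), & T_4''&=B''-\frac{28k}{15(2-a)^3}.
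\end{aligned}
$$

Each $T_i''$ is decreasing on $[0,1]$, so its minimum on an interval is its value at the right endpoint.

*The range $[0,0.45]$.* If $T_i''\ge m>0$ on an interval containing a point $p$, then Taylor's theorem gives $T_i\ge T_i(p)-T_i'(p)^2/(2m)$ on that interval. Table 1 shows that this lower bound is positive on intervals covering the four pieces of $[0,0.45]$.

Table 1: Data for Lemma 4. The values of $T_i(p)$ and $T_i'(p)$ are rounded to five decimals.

| $i$ | interval | $m$ | $p$ | $T_i(p)$ | $T_i'(p)$ | $T_i'(p)^2/(2m)$ |
|---|---|---|---|---|---|---|
| 1 | $[0,\,0.2]$ | $3.9$ | $1/6$ | $0.00049$ | $0.01240$ | $<0.00003$ |
| 2 | $[0.19,\,0.26]$ | $3.9$ | $0.2$ | $0.00185$ | $-0.06920$ | $<0.00063$ |
| 3 | $[0.25,\,0.355]$ | $1.4$ | $0.3$ | $0.00165$ | $-0.03574$ | $<0.00047$ |
| 4 | $[0.35,\,0.45]$ | $0.6$ | $0.4$ | $0.00046$ | $-0.01210$ | $<0.00013$ |

*The range $[0.45,a_4]$.* The derivative $T_4'$ is concave, and $T_4'(0.45)>0.03$. On $[0.45,0.65]$ it therefore changes sign at most once, from positive to negative. So $T_4$ attains its minimum over this interval at an endpoint. The endpoint values satisfy $T_4(0.45)>0.0012$ and $T_4(0.65)>0.0002$.

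*The range $[a_4,0.7]$.* Here

$$
T=B-kh+k\Big(a^2-a+\frac{14}{15}-\frac{14}{15(2-a)}\Big).
$$

Since $B''<-2$ on this range, $T''\le B''+2k<0$. We have shown that $T(a_4)>0$. Also $T(0.7)\ge B(0.7)-kh>0.118-0.1085>0$. Concavity gives $T>0$.

*The range $[0.7,1]$.* Here $T\ge B-k\min\{h,2(1-a)\}$. The right side is concave on each of $[0.7,0.825]$ and $[0.825,1]$. It is nonnegative at the three endpoints, because $B(0.7)>0.118$, $B(0.825)>0.115$, $kh=0.1085$ and $B(1)=0$. $\square$

Finally, integrate Lemma 4 at $a=a(x,y)$ against $\mu\otimes\mu$. Since $\cos^2(\pi a/2)=(x^\top y)^2$, inequalities (1) and (6) give

$$
\frac1d\le\iint(x^\top y)^2\,d\mu\,d\mu\le C\iint f(x^\top y)\,d\mu\,d\mu=Cc.
$$

Hence $\omega_d^*=\frac\pi2(1-c)\le\frac\pi2\big(1-\frac1{Cd}\big)$. The last inequality of the theorem holds because $\pi/(2C)=1.4504\ldots>1.45$. $\blacksquare$

#### A.2.1 Proof of Corollary 1

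*Proof.* Choose unit vectors $x_1,\dots,x_N$ on the lines. The sum of the angles over unordered pairs equals $\frac{N^2}2D\big(\frac1N\sum_i\delta_{x_i}\big)$, so Theorem 2 applies. $\blacksquare$

### A.3 Proof of Theorem 3

*Proof.* Let $g$ be admissible in the definition of $\Lambda_d$. Its even part is admissible and has the same constant term, so we may assume that only even $j$ occur.

For $d\ge3$, Laplace's integral formula for Gegenbauer polynomials reads

$$
P_j(t)=\mathbb E\big(t+i\xi\sqrt{1-t^2}\big)^j,
$$

where $\xi$ is one coordinate of a uniform point of $\mathbb S^{d-2}$. In particular,

$$
P_2(t)=\frac{dt^2-1}{d-1},\qquad |P_j(0)|\le\mathbb E\,\xi^4=\frac3{d^2-1}\quad(j\ge4).
$$

Put $t_0=\cos(\pi/8)$. The functions $w\mapsto w^j$ are bounded by $1$ on the closed unit disc and are equicontinuous at $t_0$. Moreover $\xi\to0$ in probability as $d\to\infty$. Therefore

$$
\eta_d:=\sup_j|P_j(t_0)-t_0^j|\longrightarrow0 .
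$$

Define

$$
p=\frac1{d\,t_0^2},\qquad\epsilon=p\,\eta_d+\frac3{d^2-1}=o(1/d),\qquad
\nu=(1-p-\epsilon)\,\delta_0+p\,\delta_{t_0}+\epsilon\,\delta_1 .
$$

For large $d$, $\nu$ is a probability measure. Since $\int t^2\,d\nu\ge1/d$, we have $\int P_2\,d\nu\ge0$. For even $j\ge4$,

$$
\int P_j\,d\nu\ge-\frac3{d^2-1}-p\,\eta_d+\epsilon=0 .
$$

It follows that

$$
g_0\le\int g\,d\nu\le\int\arcsin|t|\,d\nu=\frac{3\pi}8\,p+\frac\pi2\,\epsilon .
$$

The right side does not depend on $g$. Multiplying by $d$ and letting $d\to\infty$ gives

$$
\limsup_{d\to\infty}d\,\Lambda_d\le\frac{3\pi/8}{\cos^2(\pi/8)}=1.3802\ldots\qquad\blacksquare
$$
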